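\documentclass[number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The price of budget balance in a given ridesharing market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much efficiency must a strategy-proof and budget-balanced auction give up in a given market? We show that the answer is governed by the cost of serving random samples of the passengers. Consider $n$ passengers, downward closed alternatives and a public monotone cost function, and let $\pi$ be the largest ratio between the Hart--Mas-Colell potential of an alternative and its cost. A deterministic prior-free auction, a variant of the known Potential Mechanism, approximates the optimal social cost within $\pi+1$. We prove lower bounds for each individual cost function. They hold even for randomized Bayesian auctions that know the (worst-case, independent) prior and break even only in expectation. The best ratio is at least $\pi-4\ln\pi-4$ for every submodular cost, $\Omega(\pi)$ for every metric instance of capacitated routing from a depot, and $\Omega(\pi/\log\log n)$ for every subadditive cost. The last bound is attained. We also treat arbitrary fleets and routing constraints, provided that every passenger has a fallback ride of cost at most one. There, the auction loses only $o(n)$ welfare if and only if economies of scale vanish, and otherwise Bayesian auctions cannot guarantee this either. We impose no limit on running time.
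\end{abstract}

\maketitle

\section{Introduction}

A ridesharing platform must decide which passengers to serve and what to charge them. Passengers should have no reason to misreport their values, the fares should cover the drivers' costs, and the outcome should have high social welfare. These goals conflict because rides are shared. The marginal costs of the passengers in a car can add up to much less than the cost of the trip, so the VCG auction can run a deficit.

Schwarzstein and Schouery~\cite{SS} reconcile the first two goals by giving each passenger a reserve price that does not depend on the bids. Their welfare guarantees are measured net of these reserve prices, and they leave the design of other reserve prices open. Behind this lies a more basic question. Given the roads, the requests and the fleet, how much welfare \emph{must} be lost, and which auction loses no more than that?

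Worst-case bounds do not answer this question. They come from one market, in which all passengers fit in a single vehicle of fixed cost. They leave open that, in other markets, an auction tailored to the cost function and to the demand distribution does much better than any general rule. In this paper we bound how much such tailoring can gain in the worst case over demand distributions.

\subsection{Literature Review}

Furuhata et al.~\cite{Furuhata} survey ridesharing and its pricing problems. The auctions of~\cite{SS} serve several passengers per trip and are strategy-proof and budget-balanced. Iwase et al.~\cite{Iwase} obtain these properties in polynomial time and evaluate the social cost experimentally.

With public costs, the problem is one of cost sharing. For submodular costs, Moulin and Shenker~\cite{MS} show that the Shapley value mechanism has the smallest worst-case welfare loss among budget-balanced \emph{group}-strategy-proof mechanisms. Roughgarden and Sundararajan~\cite{RS} introduce the social cost objective and characterize the performance of each Moulin mechanism. These results apply to every cost function in their scope, but only to a restricted class of mechanisms.

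For unrestricted mechanisms, a social cost ratio of $O(\log n)$ is achievable~\cite{GS}. Dobzinski et al.~\cite{DMRS} prove a lower bound of $\Omega(\log n)$ for the excludable public good, and Fu et al.~\cite{FLSS} obtain logarithmic upper and lower bounds in the Bayesian setting. These lower bounds apply to every mechanism, but only to a particular cost function. We know of no earlier bound that is close to tight for all mechanisms and all subadditive, or even all submodular, costs.

Dobzinski and Ovadia~\cite{DO} introduce the Potential Mechanism, which runs VCG with the cost replaced by the potential of Hart and Mas-Colell~\cite{HM}. The auction studied here is a small modification of theirs. The link between constant returns to scale and budget-balanced VCG payments in large economies goes back to Makowski and Ostroy~\cite{MO}.

\subsection{Our contribution}

Let $C$ be a public monotone cost function on a downward closed family of alternatives, and let $S_t$ contain each member of $S$ independently with probability $t$. Define
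\[
P(S)=\int_0^1\E\,C(S_t)\,\frac{dt}{t},
\qquad
\pi=\max_{S\neq\emptyset}\frac{P(S)}{C(S)} .
\]
The \emph{Least Reserve} (LR) auction of Section~\ref{sec:auctions} is deterministic, prior-free, strategy-proof and budget-balanced. Its social cost is at most $\pi+1$ times the optimum, and at most $\pi$ times the optimum if $C$ is submodular. These upper bounds follow the argument of~\cite{DO}.

Our main results are lower bounds. For \emph{each} cost function below, there is an independent prior under which every Bayesian incentive compatible, individually rational auction that breaks even in expectation has at least the stated ratio.

\begin{center}
\begin{tabular}{lll}
\hline
Cost function & Lower bound & \\
\hline
submodular & $\pi-4\ln\pi-4$ & Theorem~\ref{thm:submod}\\
metric capacitated routing from a depot & $\Omega(\pi)$ & Corollary~\ref{cor:vrp}\\
subadditive & $\Omega(\pi/\log\log n)$ & Theorem~\ref{thm:subadd}\\
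\hline
\end{tabular}
\end{center}

For submodular costs, this determines the optimal ratio up to a lower-order term as $\pi$ grows. In particular, the Shapley value mechanism is asymptotically optimal among \emph{all} mechanisms, market by market. For subadditive costs, the factor $\log\log n$ cannot be removed from the comparison with $\pi$ (Theorem~\ref{thm:tight}).

Ratios up to constant factors say little about a large fleet of small cars, so we also study the additive welfare loss. Here the cost need not be subadditive, but each passenger must have a fallback ride of cost at most one. We prove a dichotomy (Corollary~\ref{cor:dich}): either the LR auction loses $o(n)$ welfare on every profile, or Bayesian auctions fail to achieve a loss of $o(n)$ under some independent priors. The first case holds exactly when $\max_{S,t}\,(\E\,C(S_t)-tC(S))=o(n)$.

All results concern incentives and not computation. The LR auction requires exact optimization.

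\paragraph{Paper organization} Section~\ref{sec:model} gives the model and Section~\ref{sec:auctions} the auction. Section~\ref{sec:lower} proves the lower bounds on social cost. Section~\ref{sec:multi} treats the welfare loss with general fleets, and Section~\ref{sec:concl} lists open problems.

\section{Auction-based ridesharing markets}\label{sec:model}

A \emph{market} has a set $N$ of $n\ge2$ passengers and a downward closed family $\cA\neq\{\emptyset\}$ of \emph{alternatives}, the sets of passengers that the drivers can serve together. Serving $A\in\cA$ has a public cost $C(A)$. Throughout, $C$ is monotone, $C(\emptyset)=0$, and $C(A)>0$ for $A\ne\emptyset$.

We write $A+i$ for $A\cup\{i\}$, $A-i$ for $A\setminus\{i\}$, and $v(A)$ for $\sum_{i\in A}v_i$. The cost is \emph{subadditive} if $C(A\cup B)\le C(A)+C(B)$, and \emph{submodular} if $C(A+i)-C(A)$ is nonincreasing in $A$. Both conditions are required only for sets in $\cA$. For instance, take any downward closed family of single-car trips, defined by capacities, time windows and detour limits, with monotone trip costs. If enough cars are available, the cheapest way to cover $A$ by trips is a subadditive cost.

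Passenger $i$ has a private value $v_i\ge0$ for being served, and utility equal to the value received minus the price $p_i$. The \emph{welfare} of $A$ is $v(A)-C(A)$, and its \emph{social cost} is
\[
\SC(A)=C(A)+v(N\setminus A).
\]
Let $\OPT=\min_{A\in\cA}\SC(A)$. If the auction serves $A^*$, then $\SC(A^*)-\OPT$ is exactly the welfare it loses.

We compare a narrow and a broad class of auctions. A \emph{prior-free auction} is deterministic and strategy-proof, gives truthful passengers nonnegative utility, and satisfies $\sum_ip_i\ge C(A^*)$ on every profile. Let $\rho$ be the infimum, over prior-free auctions, of the worst-case ratio $\SC(A^*)/\OPT$.

A \emph{Bayesian auction} is designed for a known prior with independent bounded values. It may be randomized, it must be Bayesian incentive compatible and interim individually rational, and it must satisfy $\E\sum_ip_i\ge\E\,C(A^*)$. Let
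\[
\rho_B=\sup_{\text{priors}}\ \inf_{\text{Bayesian auctions}}\frac{\E\,\SC(A^*)}{\E\,\OPT}.
\]
Define $L$ and $L_B$ in the same way, with differences in place of ratios. A prior-free auction is Bayesian for every prior, so $1\le\rho_B\le\rho$ and $L_B\le L$.

We describe priors by $v_i=u_i(q_i)$, where the quantiles $q_i$ are independent and uniform on $[0,1]$, and each $u_i$ is nonnegative, nonincreasing and Lipschitz. We use incentive compatibility only through the following bound of Myerson~\cite{Myerson}.

\begin{lemma}\label{lem:myerson}
Let $\varphi_i(q)=(q\,u_i(q))'$. Every Bayesian auction satisfies $\E\,C(A^*)\le\E\sum_{i\in A^*}\varphi_i(q_i)$.
\end{lemma}

\begin{proof}
Let $x_i(q)$ be the probability that $i$ is served given $q_i=q$. By the envelope formula and individual rationality, the interim utility at $q$ is at least $-\int_q^1x_iu_i'$. Averaging over $q$ gives $\E\,p_i\le\int_0^1(u_i(q)+qu_i'(q))x_i(q)\,dq$. Sum over $i$ and use budget balance.
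\end{proof}

A \emph{$t$-sample} $S_t$ of $S$ contains each member independently with probability $t$. We write $c_S(t)=\E\,C(S_t)$. This is a nondecreasing polynomial on $[0,1]$ with $c_S(0)=0$, so $P(S)=\int_0^1c_S(t)\,dt/t$ is finite. The maximum defining $\pi$ is over nonempty $S\in\cA$. Singletons show that $\pi\ge1$.

\section{Auctions}\label{sec:auctions}

We first let the reserve price of a passenger depend on who else is served. We then choose the smallest reserve prices that work.

\subsection{VCG with set-dependent reserve prices}

A function $R:\cA\to\mathbb R$ with $R(\emptyset)=0$ is \emph{covering} if
\[
\sum_{i\in A}\bigl(R(A)-R(A-i)\bigr)\ge C(A)\qquad\text{for all }A\in\cA .
\]
We think of $R(A)-R(A-i)$ as the reserve price of $i$ in $A$. The auction $\mathrm{VCG}_R$ serves an alternative $A^*$ that maximizes $v(A)-R(A)$. Unserved passengers pay nothing, and $i\in A^*$ pays
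\[
p_i=\max_{B\in\cA,\ i\notin B}\bigl(v(B)-R(B)\bigr)-\bigl(v(A^*-i)-R(A^*)\bigr).
\]
When $R$ is additive, this is the $\mathrm{VCG}_s$ auction of~\cite{SS}.

\begin{lemma}\label{lem:vcg}
If $R$ is covering, then $\mathrm{VCG}_R$ is a prior-free auction. If also $R\ge C$, then $\SC(A^*)\le R(O)+v(N\setminus O)$ for every $O\in\cA$.
\end{lemma}

\begin{proof}
The prices are Clarke prices for the objective $v(A)-R(A)$, so the auction is strategy-proof and individually rational. Taking $B=A^*-i$ gives $p_i\ge R(A^*)-R(A^*-i)$, and budget balance follows. Finally, $A^*$ minimizes $R(A)+v(N\setminus A)$, which is at least $\SC(A)$ when $R\geq C$.
\end{proof}

\subsection{Setting the reserve prices}

The first part of the next lemma is the defining property of the potential~\cite{HM}.

\begin{lemma}\label{lem:pot}
The potential $P$ is covering, with equality. If $S$ attains $\pi$, then $c_S(e^{-\pi/2})\ge C(S)/2$.
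\end{lemma}

\begin{proof}
A sample of a sample is a sample, so $\E\,P(S_t)=\int_0^tc_S(x)\,dx/x$. Differentiating at $t=1$ gives $\sum_{i\in S}(P(S)-P(S-i))=C(S)$. If $S$ attains $\pi$, the same identity gives
\[
\pi\,c_S(t)\ge\E\,P(S_t)\ge P(S)-C(S)\ln(1/t)=\bigl(\pi-\ln(1/t)\bigr)C(S).\qedhere
\]
\end{proof}

Define $\Phi(\emptyset)=0$ and
\begin{equation}\label{eq:phi}
\Phi(A)=\max\Bigl\{C(A),\ \frac1{|A|}\Bigl(C(A)+\sum_{i\in A}\Phi(A-i)\Bigr)\Bigr\}.
\end{equation}
Then $\Phi$ is covering and $\Phi\ge C$. By induction on $|A|$, it is the smallest function with these two properties. The \emph{Least Reserve} auction is $\mathrm{VCG}_\Phi$.

\begin{theorem}\label{thm:upper}
The LR auction has ratio at most $\pi+1$. If $C$ is submodular, its ratio is at most $\pi$.
\end{theorem}

\begin{proof}
Since $C$ is monotone, $P+C$ is covering. Hence $\Phi\le P+C\le(\pi+1)C$. If $C$ is submodular, then each $c_S$ is concave, so $c_S(t)\ge tC(S)$ and $P\ge C$. Hence $\Phi\le P\le\pi C$. Apply Lemma~\ref{lem:vcg} to an optimal $O$.
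\end{proof}

\subsubsection{Example}

Suppose that a van carries any group at cost $1$. Fixed reserve prices that keep every group available must each be at least $1$. When all values are just below $1$, nobody is served, and the ratio approaches $n$. In contrast, $\Phi(A)$ is the harmonic number $H_{|A|}$, and the LR auction has ratio at most $\pi=H_n$.

Now let $C(A)=|A|^{1/d}$ for a fixed $d\ge1$. Then $\pi\le d$, and $\pi\to d$ as $n\to\infty$. The logarithmic worst-case bound says nothing about this market. Theorems~\ref{thm:upper} and~\ref{thm:submod} place its optimal ratio between $d-4\ln d-4-o(1)$ and $d$.

\section{Lower bounds on social cost}\label{sec:lower}

In this section, each prior gives value zero to the passengers outside one alternative $S$. Then $\OPT\le C(S)$. Since $C$ is monotone, Lemma~\ref{lem:myerson} remains true with $A^*\cap S$ in place of $A^*$. It therefore suffices to show that much of the value in $S$ goes unserved.

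\subsection{Two lemmas on random samples}

The first lemma shows that a sample reveals little about a much smaller subsample.

\begin{lemma}\label{lem:smooth}
Let $h\ge0$ be a nonincreasing function on the subsets of $U$. Let $X$ be an $s$-sample of $U$ and $X'$ an $r$-sample of $X$. Then
\[
\E\bigl|\E[h(X')\mid X]-\E\,h(X')\bigr|\le\sqrt r\;\E\,h(U_{rs/2}).
\]
\end{lemma}

\begin{proof}
We may assume $0<s<1$ and $r>0$. Let $\xi_i$ and $\xi_i'$ be the indicators of $i\in X$ and $i\in X'$, normalized to mean zero and variance one. Then $\E[\xi_i'\mid X]=\theta\xi_i$, where $\theta^2=r(1-s)/(1-rs)\le r$. Expanding $h(X')$ in products of the $\xi_i'$ shows that $\E[h(X')\mid X]$ has variance at most $r\,\E\,h(X')^2$.

Let $Y$ and $Y'$ be independent $(rs/2)$-samples of $U$. Their union is a sample of rate at most $rs$. Since $h$ is nonincreasing,
\[
\E\,h(X')^2\le\E\,h(Y\cup Y')^2\le\E[h(Y)h(Y')]=\bigl(\E\,h(U_{rs/2})\bigr)^2.\qedhere
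\]
\end{proof}

The second lemma gives a sufficient condition for a market to be hard: no cheap set captures most of a sparse sample. Its prior is the truncated equal-revenue distribution used for the public good in~\cite{DMRS,FLSS}.

\begin{lemma}\label{lem:hard}
Let $U\in\cA$, let $0<s<1$, and let $a_i\ge0$ be weights with $a(U)>0$. If
\begin{equation}\label{eq:robust}
\E\max_{T\subseteq U}\Bigl(\frac{a(T\cap U_s)}{s}-C(T)\Bigr)\le\frac{a(U)}2,
\end{equation}
then $\rho_B\ge a(U)\ln(1/s)/(16\,C(U))$.
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:robust} also holds with any $x\in[s,1]$ in place of $s$. Indeed, if $U_s$ is an $(s/x)$-sample of $U_x$, then $a(T\cap U_x)/x=\E[a(T\cap U_s)/s\mid U_x]$, and Jensen's inequality applies to the maximum.

For $i\in U$, let $u_i(q)=a_i/(4\max\{q,s\})$, and put $A=A^*\cap U$. Here $\varphi_i\ge0$ and $\int_0^1\varphi_i=a_i/4$, so Lemma~\ref{lem:myerson} gives $\E\,C(A)\le a(U)/4$. Realize $U_x$ as $\{i\in U:q_i\le x\}$. Then $\E\,a(A\cap U_x)/x\le\frac34a(U)$ for every $x\in[s,1]$. Since $1/\max\{q,s\}\ge\int_s^1\mathbf 1[q\le x]\,dx/x^2$,
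\[
\E\,v(U\setminus A)\ge\frac14\int_s^1\frac{\E\,a(U_x\setminus A)}{x}\,\frac{dx}x\ge\frac{a(U)}{16}\ln\frac1s.\qedhere
\]
\end{proof}

\subsection{Submodular costs}

To obtain the right leading constant, we choose a prior whose virtual values are expected marginal costs in a sparse sample.

\begin{theorem}\label{thm:submod}
If $C$ is submodular, then $\pi-4\ln\pi-4\le\rho_B\le\rho\le\pi$.
\end{theorem}

\begin{proof}
Only the first inequality is new, and it is trivial if $\pi<2$. Let $S$ attain $\pi\ge2$, scale so that $C(S)=1$, and write $c=c_S$. For $X\subseteq S-i$, let $g_i(X)=C(X+i)-C(X)$, and let $m_i(t)=\E\,g_i(S_t-i)$. Both functions are nonnegative and nonincreasing, and $\sum_im_i=c'$.

We claim that, for every $r\in(0,1]$ and every random $A\subseteq S$ jointly distributed with the quantiles,
\begin{equation}\label{eq:claim}
\E\sum_{i\in A}r\,m_i(rq_i)\le\E\,c_A(r)+2\sqrt r .
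\end{equation}
Let $Y$ be an independent $r$-sample of $S$, and let $X_i=\{j\in S:q_j<q_i\}$. By submodularity,
\[
\sum_{i\in A\cap Y}g_i(X_i\cap Y)\le\sum_{i\in A\cap Y}g_i(X_i\cap A\cap Y)=C(A\cap Y).
\]
Averaging over $Y$ gives $\sum_{i\in A}b_i\le c_A(r)$, where $b_i=r\,\E_Y\,g_i(X_i\cap Y)$. Given $q_i$, the set $X_i$ is a $q_i$-sample of $S-i$, and $b_i$ has mean $r\,m_i(rq_i)$. By Lemma~\ref{lem:smooth},
\[
\sum_{i\in S}\E\,|b_i-r\,m_i(rq_i)|\le r^{3/2}\int_0^1c'(rq/2)\,dq=2\sqrt r\,c(r/2)\le2\sqrt r .
\]
This proves~\eqref{eq:claim}.

Now let $\delta=1/\pi$ and $r_0=\pi^{-4}$. For $i\in S$, define
\[
u_i(q)=(1-\delta)\int_0^{r_0}m_i(rq)\,dr,
\qquad\text{so that}\qquad
\varphi_i(q)=(1-\delta)\,r_0\,m_i(r_0q).
\]
Fix a Bayesian auction and put $A=A^*\cap S$. Lemma~\ref{lem:myerson} and~\eqref{eq:claim} give $\E\,C(A)\le(1-\delta)(\E\,C(A)+2\sqrt{r_0})$. Hence $\E\,C(A)\le2/\pi$, and so $\E\,P(A)\le2$. Integrating~\eqref{eq:claim} against $dr/r$ over $(0,r_0]$ bounds the served value:
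\[
\E\,v(A)\le(1-\delta)\bigl(\E\,P(A)+4\sqrt{r_0}\bigr)\le3(1-\delta).
\]
The total value is
\[
\E\,v(S)=(1-\delta)\int_0^{r_0}c(r)\,\frac{dr}r\ge(1-\delta)(\pi-4\ln\pi).
\]
Thus $\E\,\SC(A^*)\ge(1-\delta)(\pi-4\ln\pi-3)\ge\pi-4\ln\pi-4$, while $\OPT\le1$.
\end{proof}

The Shapley share of $i$ in $A$ is $P(A)-P(A-i)$~\cite{HM}. These shares telescope to $P(S)$ along any ordering of $S$, so the Shapley value mechanism has ratio at most $\pi+1$ by the summability bound of~\cite{RS}. That mechanism is group-strategy-proof and exactly budget-balanced. By Theorem~\ref{thm:submod}, giving up both properties and learning the prior improves the worst-case ratio by at most $4\ln\pi+5$ in any submodular market.

\subsection{Routing from a depot}

Routing costs need not be submodular, but some of them have good cost shares. We say that $C$ has \emph{$\beta$-balanced cross-monotonic shares} if there are numbers $\chi(i,A)\ge0$, for $i\in A\in\cA$, that are nonincreasing in $A$ and satisfy $C(A)/\beta\le\sum_{i\in A}\chi(i,A)\le C(A)$.

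\begin{theorem}\label{thm:cross}
If $C$ has $\beta$-balanced cross-monotonic shares, then $\rho_B\ge\pi/(128\beta)$.
\end{theorem}

\begin{proof}
We may assume $\pi\ge8\ln(8\beta)$, since otherwise the bound is below $1$. Let $S$ attain $\pi$, with $C(S)=1$. Put $s=e^{-\pi/4}$, $t=s^2$ and $a_i=t\,\E\,\chi(i,S_t+i)$. By Lemma~\ref{lem:pot}, $a(S)\ge c_S(t)/\beta\ge1/(2\beta)$.

Let $X$ be an $s$-sample of $S$ and $X'$ an $s$-sample of $X$. For $T\subseteq X$,
\[
\sum_{i\in T\cap X'}\chi(i,X')\le\sum_{i\in T\cap X'}\chi(i,T\cap X')\le C(T).
\]
Hence $b(T)\le C(T)$, where $b_i=s\,\E[\chi(i,X'+i)\mid X]$. The variable $b_i$ depends only on $X-i$ and has mean $a_i/s$. By Lemma~\ref{lem:smooth}, the left side of~\eqref{eq:robust} for $U=S$ is at most
\[
\E\sum_{i\in X}\Bigl|b_i-\frac{a_i}s\Bigr|\le\sqrt s\sum_{i\in S}t\,\E\,\chi(i,S_{t/2}+i)\le2\sqrt s\,c_S(t/2)\le\frac1{4\beta}\le\frac{a(S)}2.
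\]
Lemma~\ref{lem:hard} gives the result.
\end{proof}

In first-mile ridesharing, passengers located in a metric space travel to a common depot $o$. Any number of cars of capacity $k$ may be used, each starting and ending at $o$. The cost $C(A)$ is the least total distance needed to collect $A$.

\begin{corollary}\label{cor:vrp}
In every first-mile market, $\pi/384\le\rho_B\le\rho\le\pi+1$.
\end{corollary}

\begin{proof}
Let $M(A)$ be the length of a minimum spanning tree on $A+o$, and let $D(A)=\frac2k\sum_{i\in A}d(i,o)$. The tour partitioning bounds~\cite{HR} give $\max\{M,D\}\le C\le2M+D$. The function $M$ has cross-monotonic shares that sum exactly to $M$~\cite{JV}, and $D$ is additive. The resulting shares of $(2M+D)/3$ are $3$-balanced for $C$.
\end{proof}

\subsection{Subadditive costs}

Lemma~\ref{lem:pot} says that a very sparse sample of $S$ is still expensive. For a general subadditive cost this does not imply~\eqref{eq:robust}. The cost may be due to a few exceptional members of the sample, whom an auction could leave out at almost no loss.

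We overcome this in three steps. First, we extract an expensive random sequence whose terms are hard to predict. Second, we show that independent copies of it cover almost all of a sample of a smaller population. This gives~\eqref{eq:robust} up to a polylogarithmic factor. Third, we remove that factor by thinning the population in $O(\log\log n)$ stages.

Let $\Lambda=\lceil\log_2n\rceil+1$ and $\Gamma=192\Lambda^3$. In the next two lemmas, $C$ is subadditive, $S$ attains $\pi$, $C(S)=1$, $\sigma=e^{-\pi/8}$, and
\begin{equation}\label{eq:large}
\pi\ge32\ln(24\Gamma).
\end{equation}
The first proof combines the peeling argument used to approximate subadditive functions by additive ones~\cite{BR} with the idea of spread distributions~\cite{FKNP}.

\begin{lemma}\label{lem:seq}
There are an integer $m\ge1$ and a random sequence $x_1,\dots,x_m$ of distinct members of $S$ with the following properties, where $\mu_j$ is the conditional distribution of $x_j$ given $x_1,\dots,x_{j-1}$.
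\begin{enumerate}
\item[(i)] Always, $|T\cap\{x_1,\dots,x_m\}|\le8\Lambda m\,C(T)$ for all $T\subseteq S$.
\item[(ii)] The expected number of indices $j$ with $\mu_j(x_j)\le\sigma/m$ is at least $m/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $X\subseteq S$ with $C(X)\ge1/4$ has a nonempty subset $A'$ such that $C(B)\ge|B|/(4\Lambda|A'|)$ for all $B\subseteq A'$. Otherwise we could repeatedly remove a violating set $B$ from what remains of $X$, and subadditivity would give $C(X)<H_n/(4\Lambda)\le1/4$. Shrinking $A'$ by at most half, we get a set $A$ whose size is a power of two and which satisfies $C(B)\ge|B|/(8\Lambda|A|)$ for all $B\subseteq A$. Call such a set \emph{even}.

Let $t=e^{-\pi/2}$. By Lemma~\ref{lem:pot}, $C(S_t)\ge1/4$ with probability at least $1/3$. Hence, for some $m$, the sample $S_t$ contains an even set of size $m$ with probability at least $1/(3\Lambda)$. Condition on this event, choose one such set, and list it in uniformly random order. Property~(i) follows from monotonicity.

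Each sequence has probability at most $3\Lambda t^m/m!\le(3e\Lambda t/m)^m$, which is at most $(e^{-\pi/4}/m)^m$ by~\eqref{eq:large}. Thus, always,
\[
\sum_{j=1}^m\ln\frac1{m\,\mu_j(x_j)}\ge\frac{m\pi}4 .
\]
Call $j$ \emph{surprising} if $\mu_j(x_j)\le\sigma/m$. Every other index contributes less than $\pi/8$. So the sum of $\ln(1/\mu_j(x_j))$ over the surprising indices is at least $m\pi/8\ge3m$.

For each $j$, the outcomes with $\mu_j(x_j)<n^{-2}$ contribute at most $n\cdot n^{-2}\cdot2\ln n\le1$ to the expectation of this sum. Every other surprising index contributes at most $2\ln n\le2\Lambda$. If $K$ is the number of surprising indices, then $2\Lambda\,\E K+m\ge3m$, which is~(ii).
\end{proof}

The second step uses a Poisson coupling in the spirit of soft local times~\cite{PT}.

\begin{lemma}\label{lem:cover}
There are a nonempty $U\subseteq S$ and a rate $0<s\le e^{-\pi/32}$ such that
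\[
\E\max_{T\subseteq U}\Bigl(\frac{|T\cap U_s|}{s|U|}-\Gamma\,C(T)\Bigr)\le\frac1{8\Gamma}.
\]
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the probability that $i$ occurs at a surprising index. Then $\lambda_i\le\sigma$ and $\sum_i\lambda_i\ge m/\Lambda$. The terms below $1/(2\Lambda n)$ sum to at most $m/(2\Lambda)$, and the others lie in at most $3\Lambda$ dyadic ranges. So there are $\lambda\in(0,\sigma]$ and $U=\{i:\lambda\le\lambda_i<2\lambda\}$ with
\begin{equation}\label{eq:mass}
\lambda|U|\ge\frac m{12\Lambda^2}.
\end{equation}
Put $\nu_j(i)=(\lambda/\lambda_i)\mu_j(i)$ if $i\in U$ and $\mu_j(i)\le\sigma/m$, and $\nu_j(i)=0$ otherwise. Then $\nu_j\le\mu_j$. For $i\in U$, the sum $\sum_j\nu_j(i)$ is always at most $\sigma$ and has mean $\lambda$.

Let $M=\lceil\sqrt\sigma/\lambda\rceil$, $w=M\lambda$ and $s=1-e^{-w}$. Then $\sqrt\sigma\le w\le2\sqrt\sigma\le e^{-\pi/32}$ and $w/2\le s\le w$. Give each $i\in U$ an independent Poisson process of rate one. Let $X$ be the set of those $i$ whose process has a point in $[0,w]$. Thus $X$ is an $s$-sample of $U$.

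We use the same processes to generate $M$ copies of the sequence, one term at a time. Each $i\in U$ has a pointer into its process, which starts at zero and is never reset. To generate the $j$th term of a copy, advance the pointer of each $i\in U$ at speed $\nu_j(i)$. At the same time, run for each $i\in S$ a fresh exponential timer of rate $\mu_j(i)-\nu_j(i)$. Stop when a pointer reaches a new point or a timer rings, and let $x_j$ be the passenger concerned.

By the strong Markov property, after each step the unvisited parts of the processes are again independent Poisson processes, independent of the past. Hence, given the past, $x_j$ has distribution $\mu_j$, and the duration $D_j$ of the step is an independent exponential variable of mean one. The copies, together with their durations, are therefore independent and identically distributed.

During one copy, the pointer of $i$ advances by $\sum_j\nu_j(i)D_j$. This has mean $\lambda$. By Cauchy--Schwarz, its second moment is at most $\sigma\,\E\sum_j\nu_j(i)D_j^2=2\sigma\lambda$. So the final position $Z_i$ of the pointer has mean $w$ and variance at most $2\sigma w$.

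Let $Y$ be the union of the $M$ copies. If $i\in X\setminus Y$, then the process of $i$ has a point in $(Z_i,w]$. This has probability at most $\E(w-Z_i)^+\le\sqrt{2\sigma w}$. Therefore
\[
\frac{\E|X\setminus Y|}{s|U|}\le2\sqrt{2\sigma/w}\le3e^{-\pi/32}\le\frac1{8\Gamma}.
\]
For every $T\subseteq U$, Lemma~\ref{lem:seq}(i) and~\eqref{eq:mass} give
\[
\frac{|T\cap Y|}{s|U|}\le\frac{8\Lambda mM\,C(T)}{M\lambda|U|/2}\le\Gamma\,C(T).
\]
The lemma follows from $|T\cap X|\le|T\cap Y|+|X\setminus Y|$.
\end{proof}

\begin{theorem}\label{thm:subadd}
If $C$ is subadditive and $J=\lceil\log_2(2\Gamma)\rceil=O(\log\log n)$, then
\[
\frac{\pi}{1024\,J}\le\rho_B\le\rho\le\pi+1 .
\]
\end{theorem}

\begin{proof}
If~\eqref{eq:large} fails, the lower bound is below $1$. Otherwise take $U$ and $s$ from Lemma~\ref{lem:cover}, and let $r=s^{1/J}$. We claim that some nonempty $V\subseteq U$ satisfies
\begin{equation}\label{eq:stage}
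\E\max_{T\subseteq V}\Bigl(\frac{|T\cap V_r|}{r|V|}-\frac{2\,C(T)}{C(V)}\Bigr)\le\frac12 .
\end{equation}
This is~\eqref{eq:robust} with weights $a_i=C(V)/(2|V|)$. Lemma~\ref{lem:hard} then gives $\rho_B\ge\ln(1/r)/32\ge\pi/(1024J)$.

Suppose that~\eqref{eq:stage} fails for every nonempty $V\subseteq U$. By monotonicity, the maximizer $T$ can be chosen inside $V_r$. The first term in~\eqref{eq:stage} has expectation at most $1$, so
\[
\E|T|\ge\frac{r|V|}2
\qquad\text{and}\qquad
\E\,C(T)\le\frac{C(V)}4 .
\]
Both inequalities also hold for $V=T=\emptyset$.

Take $J$ independent $r$-samples of $U$. Start from $V^0=U$, and let $V^j$ be the maximizer for $V^{j-1}$, using its intersection with the $j$th sample. Then $V^J$ lies in the intersection of all $J$ samples, which is an $s$-sample of $U$. By induction, $\E|V^J|\ge2^{-J}s|U|$ and $\E\,C(V^J)\le4^{-J}$. Since $2\Gamma\le2^J<4\Gamma$,
\[
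\E\Bigl(\frac{|V^J|}{s|U|}-\Gamma\,C(V^J)\Bigr)\ge2^{-J}-\Gamma4^{-J}\ge2^{-J-1}>\frac1{8\Gamma}.
\]
This contradicts Lemma~\ref{lem:cover}.
\end{proof}

In~\ref{app:tight}, we show that this lower bound is tight up to a constant factor.

\section{Multiple Drivers}\label{sec:multi}

With a limited fleet, two groups of passengers may compete for the same driver, so the cost need not be subadditive. We now allow any fleet and any routing constraints that keep the cost monotone. We assume that each passenger can also be sent by a fallback ride, such as a taxi, of cost at most one. Formally, $\cA$ contains all subsets of $N$, and
\begin{equation}\label{eq:lip}
0\le C(A+i)-C(A)\le1\qquad\text{for all $A$ and $i$.}
\end{equation}
Measure the \emph{economies of scale} of the market by
\[
\varepsilon=\frac1n\max_{S\subseteq N,\ t\in[0,1]}\bigl(c_S(t)-t\,C(S)\bigr).
\]

\begin{theorem}\label{thm:addupper}
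Assume~\eqref{eq:lip}, and let $\eta=\min\{1,\ \varepsilon+3\sqrt{\ln(n+1)/n}\}$. On every profile, the LR auction loses welfare at most $n\eta\,(2+\ln(1/\eta))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:vcg}, it suffices to bound $\Phi(S)-C(S)$ for each nonempty $S$. Let $m=|S|$. Delete passengers in uniformly random order to obtain $S=S^m\supset\dots\supset S^0=\emptyset$. Let $\kappa$ be the largest $j$ with $\Phi(S^j)=C(S^j)$. Unrolling~\eqref{eq:phi} gives
\[
\Phi(S)=\E\Bigl[C(S^\kappa)+\sum_{j>\kappa}\frac{C(S^j)}j\Bigr].
\]
Let $Z=\max_j\bigl(C(S^j)-\frac jmC(S)\bigr)$, so that $0\le Z\le n$. By~\eqref{eq:lip}, $C(S^j)\le\frac jmC(S)+\min\{j,Z\}$. Hence
\[
\Phi(S)-C(S)\le\E\Bigl[Z+\sum_{j=1}^n\min\{1,Z/j\}\Bigr]\le\E\bigl[Z\,(2+\ln(n/Z))\bigr].
\]
The last function of $Z$ is concave and increasing on $[0,n]$, so it remains to show that $\E Z\le\eta n$.

Couple $S^j$ with a $(j/m)$-sample so that one contains the other. Their sizes differ by at most $\sqrt n/2$ in expectation, so $\E\,C(S^j)\le\frac jmC(S)+\varepsilon n+\sqrt n/2$. Exchanging one passenger for another changes the cost by at most one. By the Azuma--Hoeffding bound, each $C(S^j)$ is therefore subgaussian with variance parameter $n$, and
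\[
\E\max_j\bigl(C(S^j)-\E\,C(S^j)\bigr)\le\sqrt{2n\ln(n+1)}.
\]
Adding these estimates gives $\E Z\le\eta n$.
\end{proof}

For the converse we use uniform priors. For them, mixing values with virtual values has the same effect as thinning the market.

\begin{theorem}\label{thm:addlower}
Under~\eqref{eq:lip}, $L_B\ge\varepsilon^3n/24$.
\end{theorem}

\begin{proof}
Assume $\varepsilon>0$, let $S$ and $t_0$ attain it, and write $c=c_S$. Since $c(t_0)\le t_0n$ and $c(t_0)\le C(S)\le n$, we have $\varepsilon\le t_0\le1-\varepsilon$. Put $H=t_0/\varepsilon\ge1$.

For $t\in(0,1]$, consider the prior $u_i(q)=H(1-q/t)^+$ for $i\in S$, with zero values elsewhere. The passengers with positive value form a $t$-sample $X$ of $S$, and their values are uniform on $[0,H]$. Let $W(t)$ be the expected optimal welfare. By~\eqref{eq:lip}, the optimal welfare exceeds $v(X)-C(X)$ by at most $\sum_{i\in X}(1-v_i)^+$. So $w(t)=W(t)/t$ satisfies
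\[
0\le w(t)-\Bigl(\frac{|S|H}2-\frac{c(t)}t\Bigr)\le\frac n{2H},
\qquad
0\le w(t)\le\frac{nH}2\le\frac n{2\varepsilon}.
\]
In particular, $w(1)-w(t_0)\ge\varepsilon n/t_0-n/(2H)=\varepsilon n/(2t_0)$.

Since $\ln(1/t_0)\ge\varepsilon$, we can choose $\alpha\in[\varepsilon^2/8,\varepsilon^2/4]$ so that $1/t_0$ is an integer power of $1+\alpha$. Let $t_j=t_0(1+\alpha)^j$. Then $\sum_{j\ge1}1/t_j\le1/(\alpha t_0)$. Hence some consecutive pair $t'=t_{j-1}$ and $t=t_j\le1$ satisfies
\[
t\,\bigl(w(t)-w(t')\bigr)\ge\alpha\varepsilon n/2 .
\]

Use the prior with this $t$. For $i\in S$, the virtual value is $H(1-2q/t)$ when $q<t$, and zero when $q>t$. Thus
\[
(1-\alpha)u_i(q)+\alpha\varphi_i(q)\le H(1-q/t')^+ .
\]
Let $G$ be the expected welfare of a Bayesian auction. By Lemma~\ref{lem:myerson},
\[
(1-\alpha)G\le\E\Bigl[\sum_{i\in A^*}\bigl((1-\alpha)u_i(q_i)+\alpha\varphi_i(q_i)\bigr)-C(A^*)\Bigr]\le W(t').
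\]
The auction therefore loses at least
\[
W(t)-\frac{W(t')}{1-\alpha}
=t\Bigl(w(t)-\frac{w(t')}{1-\alpha^2}\Bigr)
\ge\frac{\alpha\varepsilon n}2-\frac{\alpha^2}{1-\alpha^2}\cdot\frac n{2\varepsilon}
\ge\frac{\alpha\varepsilon n}3\ge\frac{\varepsilon^3n}{24}.\qedhere
\]
\end{proof}

Combining the two theorems with $L_B\le L$ gives the dichotomy.

\begin{corollary}\label{cor:dich}
For a sequence of markets satisfying~\eqref{eq:lip}, with $n\to\infty$, the following are equivalent: (a) $\varepsilon\to0$; (b) the worst-case welfare loss of the LR auction is $o(n)$; (c) $L_B=o(n)$.
\end{corollary}

Both cases occur with small cars. If the passengers form $n/2$ isolated pairs, each with its own car of cost one, then $\varepsilon=1/8$.

In contrast, suppose that the passengers fall into $b$ classes of interchangeable requests, that a trip carries at most $k$ passengers, and that dropping a passenger from a trip never raises its cost. Trips then have at most $(b+1)^k$ compositions. From an optimal plan for $S$, keep the cheapest $t$ fraction of the trips of each composition, rounded down. Seat the members of $S_t$ in these trips and send the rest by fallback. This shows that $\varepsilon n\le\sqrt{bn}+k(b+1)^k$. For fixed $b$ and $k$, the LR auction thus has vanishing loss per passenger, whatever the fleet.

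\section{Conclusion and future research}\label{sec:concl}

Reserve prices that depend on the set served, chosen by recursion~\eqref{eq:phi}, give one auction that is close to the best possible in each market considered here. Its worst-case social cost ratio is optimal up to a lower-order term for submodular costs, up to a constant for first-mile routing, and up to $O(\log\log n)$ for all subadditive costs. With fallback rides, it has vanishing loss per passenger whenever Bayesian auctions can guarantee this for all independent priors.

Two gaps remain. Theorem~\ref{thm:tight} shows that the number $\pi$ can overestimate the optimal ratio by a factor of order $\log\log n$, but it does not show that the auction itself is that far from optimal. Also, the bounds of Section~\ref{sec:multi} are only polynomially related. It would further be useful to implement the auction efficiently and to let drivers have private costs.

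\appendix

\section{Tightness for subadditive costs}\label{app:tight}

\begin{theorem}\label{thm:tight}
For infinitely many $n$, there is a monotone subadditive cost with $\pi=\Omega(\log\log n)$ and $\rho\le49$.
\end{theorem}

\begin{proof}
Fix $k\ge3$, and let $\omega=\binom{2k}k$. For each $k$-subset $x$ of $\{1,\dots,2k\}$, create a group of $\omega^{11}$ passengers. Thus $n=\omega^{12}$ and $k=\Theta(\log n)$. Every set is an alternative. Let $d_x(S)$ be the fraction of group $x$ that lies in $S$, and define
\[
F(d)=\min\Bigl\{\sum_{\ell=1}^{2k}\sqrt{y_\ell}\ :\ y\ge0,\ \sum_{\ell\in x}y_\ell\ge d_x\text{ for all }x\Bigr\}.
\]
The function $F$ is monotone and subadditive, and $F(td)=\sqrt t\,F(d)$.

For the all-ones vector, $\sqrt k\le F(\mathbf 1)\le2\sqrt k\le\omega$. The upper bound comes from $y_\ell=1/k$. For the lower bound, take a feasible $y$ of objective value $f$. Its $k$ smallest entries sum to at least $1$, and each has $\sqrt{y_\ell}\le f/k$. Hence $1\le f^2/k$.

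Put
\[
C_1(S)=F(d(S))+(|S|/n)^{1/8},\qquad C(S)=\min\{1,C_1(S)\}.
\]
Both are monotone and subadditive. Let $P$ be the potential of $C$.

For nonempty $S$, let $Z=\max_x|d_x(S_t)-t\,d_x(S)|$. Then $\E Z^2\le t\,\omega^{-10}$. So $F(\mathbf 1)\,\E\sqrt Z\le t^{1/4}n^{-1/8}$, and
\[
\E\,C_1(S_t)\le\sqrt t\,F(d(S))+(t^{1/4}+t^{1/8})(|S|/n)^{1/8}.
\]
Integrating against $dt/t$ gives $P\le12\,C_1$.

Now take $S=N$ and $t\ge2/k$. With probability at least $1/2$ we have $Z\le1/k$. In that case every $d_x(N_t)$ is at least $1/k$, and $C(N_t)=1$. Hence $\pi\ge P(N)\ge\frac12\ln(k/2)=\Omega(\log\log n)$.

It remains to show that $\mathrm{VCG}_P$, which is prior-free by Lemmas~\ref{lem:vcg} and~\ref{lem:pot}, has ratio at most $49$. Splitting $S$ at random into $\lceil1/t\rceil$ parts shows that $c_S(t)\ge tC(S)/2$, so $C\le2P$. Let $O$ minimize the social cost. If $C(O)<1$, then $C(O)=C_1(O)$, and
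\[
\SC(A^*)\le2\bigl(P(A^*)+v(N\setminus A^*)\bigr)\le2\bigl(P(O)+v(N\setminus O)\bigr)\le24\,\OPT .
\]
Otherwise $\OPT\ge1$. Let $G_\ell$ be the union of the groups $x$ that contain $\ell$, so that $C_1(G_\ell)\le2$. Each passenger lies in half of these sets, so some $G_\ell$ holds at least half of $v(N\setminus A^*)$. By the choice of $A^*$ and the subadditivity of $P$,
\[
\tfrac12\,v(N\setminus A^*)\le P(A^*\cup G_\ell)-P(A^*)\le P(G_\ell)\le24 .
\]
Therefore $\SC(A^*)\le1+48\le49\,\OPT$.
\end{proof}

\end{document}
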